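# Separating Sets for Relational *d*-Separation Can Be Exponentially Large or Infinite under Bridge Burning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many relational variables are needed to *d*-separate others in the acyclic relational models of Maier, Marazopoulou, and Jensen, under their bridge burning semantics. For two variables with disjoint instances and no dependency between their attribute classes, the worst case is either at most cubic or exponential in the number of hops, and a simple condition on the schema decides which. For binary relationships and paths between entity classes, we determine the worst case over all schemas within a factor of two: it grows like the Fibonacci numbers. The same examples show that *d*-separation on abstract ground graphs is unsound. Finally, we give a fixed model and a query on three variables for which a separating set exists but every separating set is infinite. This cannot happen for two variables with disjoint instances.

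## 1. Introduction

A separating set tells an analyst what to condition on in order to make other variables independent. Maier, Marazopoulou, and Jensen (2013), hereafter MMJ, defined *d*-separation for relational models and proposed the abstract ground graph as a way to compute it. In their experiments, 99.9% of separable pairs had a minimal separating set of at most five variables. In this paper, we determine how far that observation can be turned into a guarantee. Our lower bounds concern relational *d*-separation itself, so they apply to every sound method, including any repair of the abstract ground graph.

All theorems are for acyclic models under bridge burning semantics. A *pair* is two relational variables with a common perspective whose instances are always disjoint. It is *nonadjacent* if no dependency joins the two attribute classes. Our contributions are:

- An explicit separating set for every nonadjacent pair (Section 5)
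- Nonadjacent pairs whose smallest separating set has $F_n$ members, the $n$th Fibonacci number, although the abstract ground graph reports that one variable suffices (Section 6.1)
- A classification of schemas into those where nonadjacent pairs can need exponentially many variables and those where cubically many per dependency suffice (Section 6.2)
- A model with nine dependencies in which a three-variable query has only infinite separating sets, and a proof that every separable pair has a finite one (Section 7)

### 1.1 From Bayesian Networks to Relational Separating Sets

In a Bayesian network, two nonadjacent nodes are separated by the parents of one of them. Every minimal separating set consists of ancestors of the query (Acid and de Campos, 1996; Tian et al., 1998). Both facts hold in each ground graph of a relational model. However, a relational separating set must designate the right ground nodes in all ground graphs at once, and it can do so only through relational paths. We show that the parents of one relational variable may require exponentially many paths. We also show that every short path to an ancestor may, in some ground graph, designate a harmful collider.

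### 1.2 Why the Size of Separating Sets Matters

Each conditioning variable adds a column to the table used for an independence test, and each hop adds a join. Implementations therefore cap both the size of conditioning sets and the length of paths. Our results show what can be lost under either cap.

They also change what is known about abstract ground graphs. Lee and Honavar (2015) proved that these graphs can miss an independence. That the independencies they do report are correct has continued to be taken as established (Ahsan et al., 2022; Negro et al., 2025). The next section refutes this.

## 2. Example

In the organization schema of MMJ, employees develop products and business units fund products. Let

$$Q=[\text{Unit, Funds, Product}],\qquad D=[\text{Product, Develops, Employee, Develops, Product}].$$

Suppose that the delay and the cost of a product both depend on the complexity of the other products its developers work on:

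$$D.\mathit{Complexity}\to[\text{Product}].\mathit{Delay},\qquad D.\mathit{Complexity}\to[\text{Product}].\mathit{Cost}.$$

An analyst wants to separate $Q.\mathit{Delay}$ from $Q.\mathit{Cost}$. The abstract ground graph says that it is enough to condition on $QD.\mathit{Complexity}$, where $QD$ is the concatenated path.

Now let one unit fund two products, Router and Modem, and let two employees each develop both. The traversal along $QD$ visits both products at the end of $Q$, and bridge burning forbids a second visit. The conditioning set is therefore empty, and

$$\text{Router}.\mathit{Delay}\leftarrow\text{Modem}.\mathit{Complexity}\to\text{Router}.\mathit{Cost}$$

is *d*-connecting. This contradicts the soundness half of Theorem 5.4 of MMJ. Their Lemma 5.2 would supply another path that intersects $Q$. None exists, because every path from Unit to Product begins with $Q$.

Here, adding $Q.\mathit{Complexity}$ repairs the answer. Section 6 shows that repairs can be exponentially large, even on this schema.

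## 3. Semantics of Separating Sets

Two conventions need to be explicit.

(1) *Overlapping instances*: Different relational variables can share ground nodes, so a conditioning set may contain part of the query. We remove conditioned nodes from the query. This is more permissive than forbidding overlap, so our lower bounds hold under either rule. Among our upper bounds, only Theorem 7.2 makes use of overlap.

(2) *Infinite sets*: A conditioning set may contain infinitely many relational variables. Skeletons are finite, so each of its instances is still a finite set of ground nodes.

## 4. Concepts of Relational Paths and Names

We use the framework of MMJ. A *schema* has entity classes, relationship classes, attribute classes, and cardinalities $\mathit{card}(R,E)\in\{\text{ONE},\text{MANY}\}$. The entity classes participating in a relationship class are distinct.

A *skeleton* is a finite graph whose vertices, called items, are labeled by entity and relationship classes. A relationship instance has exactly one neighbor in each participating entity class, and there are no other edges. If $\mathit{card}(R,E)=\text{ONE}$, an instance of $E$ has at most one neighbor of class $R$.

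A *relational path* $P=[P_0,\dots,P_n]$ is a sequence of classes in which consecutive classes are an entity class and a relationship class in which it participates. A triple $[I,J,I]$ is allowed only when $J$ is an entity class and $\mathit{card}(I,J)=\text{MANY}$. The pairs $[P_{i-1},P_i]$ are the *hops* of $P$, we write $|P|=n$, and $P_0$ is the *perspective*. The *label* of a walk in a skeleton is its sequence of classes. Paths in graphs are always simple, so the label of a path in a skeleton is a relational path.

**Definition 4.1 (Layers and names).** For an item $b$ of class $P_0$, the *layers* of $P$ are $L_0=\{b\}$ and

$$L_i=\{v\text{ of class }P_i: v\text{ has a neighbor in }L_{i-1}\}\setminus(L_0\cup\dots\cup L_{i-1}).$$

The *terminal set* $P|_b$ is the last layer. If $v\in P|_b$, then $P$ is a *name* of $v$ from $b$. A *witness* is a path whose $i$th vertex lies in $L_i$ for each $i$.

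The removal of earlier layers is bridge burning. Every name has a witness, and **no name of an item is a proper prefix of another of its names**.

Layers make sense for any sequence of classes in any graph labeled by classes. If such a graph is a skeleton except that some relationship instances lack participants, we *complete* it by adding those participants as new leaves. A leaf can be reached only from its one neighbor, so completion does not change the layers of the original vertices.

A *relational variable* $P.X$ has instance $P.X|_b=\{v.X:v\in P|_b\}$. A *model* is a finite set of dependencies $D.W\to[D_0].Y$. Its *ground graph* on a skeleton has an edge $w.W\to y.Y$ whenever $w\in D|_y$. Models are *acyclic*: we fix an order of the attribute classes in which causes precede effects.

**Definition 4.2 (Separating set).** Let $\mathbf X,\mathbf Y,\mathbf Z$ be disjoint sets of relational variables with perspective $B$. Then $\mathbf Z$ is a *separating set* for $\mathbf X$ and $\mathbf Y$ if, for every skeleton and every item $b$ of class $B$, the sets $\mathbf X|_b\setminus\mathbf Z|_b$ and $\mathbf Y|_b\setminus\mathbf Z|_b$ are *d*-separated by $\mathbf Z|_b$ in the ground graph.

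Nodes in $\mathbf Z|_b$ are *conditioned*. We write $h_r$ and $h_m$ for the largest number of hops in a queried variable and in a dependency, respectively. Names are from $b$, and $\delta(v)$ is the distance from $b$ to $v$.

The next two lemmas hold in any graph labeled by classes. The first produces names.

**Lemma 4.1.** *The label of a shortest path from $b$ to $x$ is a name of $x$. More generally, suppose that a walk with $\ell$ edges leads from $T|_b$ to $x$ and avoids the terminal sets of all proper prefixes of $T$. Then $x$ has a name that begins with $T$ and has at most $|T|+\ell$ hops.*

**Proof.** See Appendix A.

The second lemma says when a name is unique. Let $P$ label a shortest path from $b$ to $x$. A *defect* for $x$ is a path from $x$ to a vertex $z$ such that the class of $z$ is not $P_{\delta(z)}$ and no vertex of the path is closer to $b$ than $z$ is.

**Lemma 4.2.** *If $x$ has no defect, then $P$ is its only name. If $x$ has a defect with $\ell$ edges, then it has another name with at most $|P|+\ell$ hops.*

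**Proof.** See Appendix A.

## 5. Constructing Separating Sets

For a pair $P.X$, $Q.Y$, we always assume that $X$ is not later than $Y$ in the attribute order. The usual argument for conditioning on parents takes the following form.

**Lemma 5.1.** *Let $\mathbf Z$ contain neither member of the pair and no attribute later than $Y$. Suppose that, in every ground graph, all parents of unconditioned nodes of $Q.Y|_b$ are conditioned. Then $\mathbf Z$ separates the pair.*

**Proof.** Consider a path from an unconditioned node of $Q.Y|_b$ to an unconditioned node of $P.X|_b$. If its second node is a parent of its first, that node is a conditioned non-collider. Otherwise the path moves to attributes later than $Y$ and must meet a collider before it can reach $X$. Neither the first such collider nor any descendant of it is conditioned. ∎

It remains to find names for the parents. MMJ use their *extend* method for this purpose. We replace it with a larger family.

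**Definition 5.1 (Contraction).** Let $Q$ end at the class where $D$ begins. The set $\mathit{contract}(Q,D)$ consists of the relational paths from the first class of $Q$ to the last class of $D$ whose hops are an initial segment of the hops of $Q$ followed by a subsequence of the hops of $D$.

**Example 5.1.** In Section 2, $\mathit{contract}(Q,D)=\{Q,QD\}$, whereas *extend* returns only $QD$. □

**Lemma 5.2.** *If $y\in Q|_b$ and $w\in D|_y$, then $w$ has a name in $\mathit{contract}(Q,D)$.*

**Proof.** See Appendix A.

Let $F_0=0$, $F_1=1$, and $F_{i+1}=F_i+F_{i-1}$.

**Theorem 5.1.** *Let $P.X$, $Q.Y$ be a nonadjacent pair in an acyclic model with $k$ dependencies into $Y$. Then*

$$\mathbf Z=\{S.W:\ D.W\to[D_0].Y\text{ is a dependency and }S\in\mathit{contract}(Q,D)\}$$

*is a separating set, and $|\mathbf Z|\le k(h_r+1)2^{h_m}$. If all relationships are binary and all query and dependency paths begin and end at entity classes, then $|\mathbf Z|\le kF_{n+1}$, where $2n=h_r+h_m$.*

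**Proof.** The attributes in $\mathbf Z$ precede $Y$ and differ from $X$, so Lemmas 5.1 and 5.2 give separation. The first bound counts initial segments and subsequences.

For the second bound, divide $QD$ into *steps* $[E_{i-1},R_i,E_i]$. There are at most $n$ steps, and $E_{i-1}\ne E_i$. A step through a binary relationship is determined by its first hop, so the steps of a contraction form a subsequence of these steps.

Let $c_i(E)$ count the subsequences of the first $i$ steps that form a walk from $E_0$ to $E$. Then

$$c_i(E_i)=c_{i-1}(E_i)+c_{i-1}(E_{i-1}),\qquad c_i(E)=c_{i-1}(E)\ \text{ for }E\neq E_i.$$

Initially $c_0(E_0)=1$ and all other counts are zero. By induction, $c_i(E_i)\le F_{i+1}$, and $c_i(E)\le F_i$ for $E\ne E_i$. ∎

## 6. Separating Sets Can Be Exponentially Large

The lower bounds in this section use a single common cause. Given $Q$ and $D$, the *confounder model* has the two dependencies

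$$D.W\to[D_0].X,\qquad D.W\to[D_0].Y,$$

and the query is the nonadjacent pair $Q.X$, $Q.Y$. We build skeletons in which an instance of the confounder has exactly one name, and we choose that name.

A *segment* is either a single entity class or a relational path $[E,R,\dots,R',E']$ with $\mathit{card}(R,E)=\mathit{card}(R',E')=\text{MANY}$. Concatenations of segments are segments. A *loop* is a segment with at least one hop that ends at the class where it begins.

**Lemma 6.1.** *Let $Q$ be a segment with perspective $B$ and at least one hop. Let $D=K_0J_1K_1\cdots J_mK_m$ begin where $Q$ ends, with each $K_i$ a segment and each $J_i$ a loop. Assume that $B$ does not occur in $D$, or that $|D|\le2|Q|$. Then some skeleton has items $b,y,w$ such that $w\in D|_y$, the only name of $y$ is $Q$, and the only name of $w$ is $S=QK_0K_1\cdots K_m$.*

**Proof.** See Appendix A.

**Corollary 6.1.** *Under the hypotheses of Lemma 6.1, every separating set for the confounder model contains $S.W$.*

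**Proof.** Otherwise no node of $y.X\leftarrow w.W\to y.Y$ is conditioned in that skeleton. ∎

The resulting dependence is probabilistic as well as graphical. Let each node equal the average of its parents, if it has any, plus independent standard Gaussian noise. Let $\mu$ be the average of the common parents of $y.X$ and $y.Y$. If $S.W$ is omitted, the conditional covariance of $y.X$ and $y.Y$ is $\operatorname{Var}(\mu\mid\mathbf Z|_b)$. This is positive, because the joint distribution is nondegenerate and $\mu$ involves the unconditioned node $w.W$.

### 6.1 The Worst Case for Binary Relationships

We need the following facts about abstract ground graphs (MMJ, Definitions 5.2 and 5.3; see also Lee and Honavar, 2015, Section 3).

- The nodes are relational variables and *intersection variables*. An intersection variable combines two variables with the same attribute, neither of whose paths is a prefix of the other.
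- A dependency $D.W\to[D_0].Y$ gives edges $S.W\to Q.Y$ for $S\in\mathit{extend}(Q,D)$. The *extend* method concatenates $Q$ and $D$, optionally canceling a final part of $Q$ that $D$ retraces.
- An intersection variable inherits the edges of its two members. It is added to a query set or conditioning set whenever one of its members is in that set.

**Theorem 6.1.** *For every $n\ge3$ and $k\ge1$, there are a schema with three entity classes and $n$ binary many-to-many relationships, an acyclic model with $k$ dependencies into each of $X$ and $Y$, and a nonadjacent pair with $h_r+h_m=2n$, such that:*

1. *The pair has a unique minimal separating set, of size $kF_n$.*
2. *The abstract ground graph, with no hop threshold or any threshold of at least $2n$, reports that a set of size $k$ separates the pair.*

**Proof.** Let $q$ relate entity classes $B$ and $A$, and let $r_1,\dots,r_{n-1}$ each relate $A$ and $A'$. Put

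$$Q=[B,q,A],\qquad D=[A,r_1,A',r_2,A,r_3,\dots],$$

where $D$ uses each $r_i$ once. Take the confounder model with $k$ confounders $W_1,\dots,W_k$.

Every contraction contains all of $Q$, since $B$ and $q$ do not occur in $D$. Every step of $D$ exchanges $A$ and $A'$. Hence the contractions are obtained exactly by deleting disjoint pairs of consecutive steps from $D$. The $r_i$ are distinct, so contractions correspond one-to-one to tilings of $n-1$ cells by squares and dominoes. There are $F_n$ such tilings.

Each deleted pair of steps is a loop. By Lemma 6.1 and the argument of Corollary 6.1, every separating set contains $S.W_i$ for every contraction $S$ and every $i$. By Theorem 5.1, these $kF_n$ variables suffice. This proves (1).

Every path from $B$ to $A$ begins with $Q$, so $Q.X$ and $Q.Y$ belong to no intersection variable. Also, $\mathit{extend}(Q,D)=\{QD\}$. The neighbors of $Q.Y$ in the abstract ground graph are therefore the variables $QD.W_i$ and their intersection variables, and all of them are parents. Conditioning on the $k$ variables $QD.W_i$ blocks every path from $Q.Y$. This proves (2). ∎

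Since $F_{n+1}\le2F_n$, the second bound of Theorem 5.1 is optimal within a factor of two. Part (2) also holds for the revised graph of Lee and Honavar (2015), which only removes intersection variables and their edges.

### 6.2 Classifying Schemas

The schema in Theorem 6.1 grows with $n$. We now fix a *diagram*, meaning a schema without its attribute classes. Arities and cardinalities are arbitrary.

**Definition 6.1 (Branching diagram).** A diagram is *branching* if, for some $E$ and $R$ with $\mathit{card}(R,E)=\text{MANY}$, two distinct relational paths begin with $[E,R]$, have the same number of hops, and end at the same class.

**Example 6.1.** The organization diagram is branching. From [Employee, Develops, Product], one can reach Product again in four more hops through either Employee or Unit. A diagram with just one binary relationship is not branching. Neither is any diagram whose cardinalities are all ONE, although such a diagram can have exponentially many relational paths. □

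Consider all acyclic models on a given diagram with at most one dependency into each attribute class, and all nonadjacent pairs with $h_r,h_m\le h$. Let $s(h)$ be the largest size of a smallest separating set among them.

**Theorem 6.2.** *If the diagram is branching, then $s(h)=2^{\Theta(h)}$. Otherwise, $s(h)\le(h+1)^2(2h+1)$. With $k$ dependencies per attribute class, the upper bounds are multiplied by $k$.*

**Proof.** **Branching**: Theorem 5.1 gives the upper bound. For the lower bound, let $T$ and $T'$ be the two paths in Definition 6.1, and let $j$ be the last position at which they differ. Put

$$\alpha=[T_0,\dots,T_j,T_{j+1},T'_j,\dots,T'_0].$$

This is a relational path, because $T_{j+1}=T'_{j+1}$ and the middle triple has distinct ends. It is a loop at $E$. Its reverse $\beta$ is a different loop of the same length.

Take $Q=\alpha^m$ and $D=(\alpha\beta)^m$, so that $|D|=2|Q|$. In the $i$th block $\alpha\beta$, either loop can serve as $J_i$. By Corollary 6.1, every separating set contains $Q\gamma_1\cdots\gamma_m.W$ for all $\gamma_1,\dots,\gamma_m\in\{\alpha,\beta\}$. These $2^m$ variables are distinct, and we may take $m=\lfloor h/(2|\alpha|)\rfloor$.

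**Not branching**: By Lemma 5.1, it suffices to find, for each dependency path $D$, at most $(h+1)^2(2h+1)$ paths that include a name of $w$ whenever $y\in Q|_b$ and $w\in D|_y$.

Follow a witness from $b$ to $y$ until it first meets a witness from $y$ to $w$, and continue along the latter. This gives a path $p$ from $b$ to $w$ with at most $2h$ edges. Its label is determined by the two meeting positions, so at most $(h+1)^2$ labels can occur.

Call a hop *free* if it has the form $[E,R]$ with $\mathit{card}(R,E)=\text{MANY}$. Along any other hop, an item has at most one successor. Thus, before the first free hop, each layer of the label of $p$ is a single vertex of $p$. If there is no free hop, that label is a name of $w$.

Otherwise, let $T$ be the prefix of the label that ends with its first free hop. The corresponding vertex of $p$ lies in $T|_b$, and the rest of $p$ avoids the earlier layers. By Lemma 4.1, $w$ has a name that begins with $T$ and has at most $2h$ hops. Because the diagram is not branching, at most one path of each length begins with $T$ and ends at the class of $w$. Each label therefore contributes at most $2h+1$ candidates. ∎

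## 7. Separating Sets Can Be Infinite

Relational *d*-separation is defined for sets of variables. We now show that adding one variable to a pair is enough to defeat every hop threshold.

### 7.1 Three Variables

Take entity classes $B$ and $A$, joined by three many-to-many relationships $r,s,t$. A path between entity classes is then specified by its perspective and a word over $\{r,s,t\}$. Two entities are *$s$-neighbors* if an instance of $s$ joins them, and similarly for $r$ and $t$.

Class $B$ has attributes $X,Y,Y'$, and class $A$ has attributes $U,W,V$. The model has nine dependencies, each of at most eight hops:

| Effect | Causes |
|---|---|
| $[A].U$ | $s.X,\quad s.Y$ |
| $[A].W$ | $t.X,\quad t.Y,\quad r.Y$ |
| $[A].V$ | $t.X,\quad rsss.U,\quad rttt.W$ |
| $[B].Y'$ | $r.V$ |

The model is acyclic, and every attribute is available for conditioning.

**Theorem 7.1.** *In this model, $\{[B].X\}$ and $\{[B].Y,[B].Y'\}$ have a separating set. Every separating set contains the variable*

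$$t\,(rsss\,sssr)^n\,rttt.W$$

*for every $n\ge1$, and is therefore infinite.*

**Proof.** **Existence**: Let $\mathbf Z$ consist of the following variables with perspective $B$:

- $r.V$;
- $S.X$ and $S.Y$, for all nonempty words $S$ of even length;
- $S.U$, for all words $S$ of odd length at least three that begin with $s$;
- $S.W$, for all words $S$ of odd length at least three that begin with $t$.

Fix a skeleton and $b$. We may assume that the skeleton is connected. By Lemma 4.1, all $X$- and $Y$-nodes other than $b.X$ and $b.Y$ are conditioned. Put $C=r|_b$.

Call an item *$s$-linked* if some path from $b$ to it begins with an instance of $s$. This property is preserved along walks that avoid $b$. By Lemma 4.1 with $T=[B,s]$, an $s$-linked item has a name beginning with $s$. Hence, if an $A$-instance is $s$-linked but is not an $s$-neighbor of $b$, its $U$-node is conditioned. The $U$-nodes of the $s$-neighbors of $b$ are unconditioned, since no name of such an item properly extends $s$. The same statements hold for $t$ and $W$.

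Let $c\in C$. Since $b\in r|_c$, every $s$-neighbor of $b$ is $c$ itself or lies in $rs|_c$. By bridge burning, and likewise for $t$:

(a) No member of $rsss|_c$ is an $s$-neighbor of $b$. No member of $rttt|_c$ is a $t$-neighbor of $b$.

A witness for $u\in rsss|_c$ that visits $b$ must leave $b$ through $s$, which makes $u$ $s$-linked. Together with (a), this gives:

(b) If $u\in rsss|_c$ and $u.U$ is unconditioned, then its witnesses from $c$ avoid $b$.

A witness for $w\in rttt|_c$ either avoids $b$ or leaves $b$ through $t$. If $c$ is $t$-linked, then $w$ is $t$-linked in both cases. Together with (a), this gives:

(c) If $c$ is $t$-linked, then every $W$-parent of $c.V$ is conditioned.

Suppose that a *d*-connecting path leads from $b.X$ to $b.Y$ or $b.Y'$. Each node on it is a queried node, a conditioned node, or an ancestor of one. Thus its $V$-nodes belong to items of $C$, and its $U$- and $W$-nodes are conditioned or are parents of such $V$-nodes. By (a), no $U$-node on the path is a child of $b.X$ or $b.Y$, and no $W$-node on it is a child of $b.X$. The path therefore starts with $b.X\to c.V$, where $c\in C$ is a $t$-neighbor of $b$ and so is $t$-linked.

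Whenever the path reaches $c.V$ with $c\in C$ $t$-linked, that node is conditioned and must be a collider. The next node is an unconditioned parent. It is not an $X$-node, because $b.X$ has already been used. It is not a $W$-node, by (c). So it is some $u.U$.

All parents of $u.U$ are conditioned, so the path continues to a child $c'.V$ with $c'\in C$. By (b), a walk avoiding $b$ joins $c$ to $c'$, so $c'$ is $t$-linked. By induction, the path alternates between $V$- and $U$-nodes and never reaches $b.Y$ or $b.Y'$. This is a contradiction.

**Necessity**: Fix $n\ge1$ and build a skeleton as follows.

- Make $c_0,\dots,c_n$ and $w$ $r$-neighbors of $b$. Also make $c_0$ a $t$-neighbor of $b$.
- For $1\le i\le n$, join each of $c_{i-1}$ and $c_i$ to a new item $u_i$ by a path that reads $rsss$ toward $u_i$.
- Join $c_n$ to $w$ by a path that reads $rttt$ toward $w$.

All interior vertices of these paths are new.

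Since $b$ has no $s$-neighbor, $u_i$ lies in $rsss|_{c_{i-1}}$ and in $rsss|_{c_i}$. Also $w\in rttt|_{c_n}$, because the branch of that traversal through $b$ stops at $c_0$. The ground graph therefore contains the path

$$b.X\to c_0.V\leftarrow u_1.U\to c_1.V\leftarrow\cdots\to c_n.V\leftarrow w.W\leftarrow b.Y\tag{1}$$

and all edges $c_i.V\to b.Y'$.

Let $\mathbf Z$ be any separating set. The three queried nodes are never conditioned, since the only name of $b$ is $[B]$.

Suppose that $S.U\in\mathbf Z$ and $u_i\in S|_b$. The word $S$ does not begin with $s$. Add an instance of $s$ between $b$ and $u_i$. The traversal along $S$ can enter this instance only from $u_i$, and from there it can reach nothing new. So $u_i.U$ remains conditioned, and $b.X\to u_i.U\leftarrow b.Y$ is now *d*-connecting. This is impossible, so no $u_i.U$ is conditioned in the original skeleton.

Adding an instance of $t$ between $b$ and $w$ shows in the same way that, if $S.W\in\mathbf Z$ and $w\in S|_b$, then $S$ begins with $t$.

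Suppose that $w.W$ is unconditioned. If every $c_i.V$ is conditioned, then (1) is *d*-connecting. Otherwise, follow (1) to the first unconditioned $c_i.V$ and continue to $b.Y'$. That path is *d*-connecting.

Thus $\mathbf Z$ contains $S.W$ for a name $S$ of $w$ that begins with $t$. Only one path from $b$ to $w$ begins with $t$, and it reads $t(rsss\,sssr)^nrttt$. ∎

### 7.2 Two Variables

Theorem 5.1 gives finite separating sets for nonadjacent pairs. For other pairs, we must shrink a skeleton while preserving a ground edge. This takes care under bridge burning: deleting an item can unblock a route, which then burns a witness we meant to keep.

**Lemma 7.1.** *For every $m$ there is a number $N(m)$ with the following property. If $x\in D|_y$ in a skeleton and $\delta(x)+|D|\le m$, then the skeleton has a subgraph $H$ with at most $N(m)$ vertices, including $b,x,y$, such that $x\in D|_y$ in $H$ and all distances from $b$ in $H$ equal those in the skeleton.*

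**Proof.** See Appendix A.

**Theorem 7.2.** *If a pair in an acyclic model has a separating set in the sense of Definition 4.2, then it has a finite one. Paths of at most $L=m+N(m)$ hops suffice, where $m=h_r+h_m$.*

**Proof.** Let the pair be $P.X$, $Q.Y$. If $X=Y$, the pair is nonadjacent and Theorem 5.1 applies. So let $X$ precede $Y$. Let $\mathbf Z^*$ contain every variable outside the pair that has at most $L$ hops and an attribute no later than $Y$. We show that if $\mathbf Z^*$ does not separate the pair, then no set does.

Every parent of a node of $Q.Y|_b$ belongs to an item within distance $m$ of $b$. By Lemma 4.1, it is conditioned by $\mathbf Z^*$ or lies in $P.X|_b$. If $\mathbf Z^*$ fails, Lemma 5.1 therefore gives a skeleton with an edge $x.X\to y.Y$ between unconditioned nodes of $P.X|_b$ and $Q.Y|_b$. Among names of at most $L$ hops, $x$ has only $P$ and $y$ has only $Q$. In particular, $P$ and $Q$ label the shortest paths to $x$ and $y$.

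Apply Lemma 7.1 to the dependency that produces this edge. Distances are preserved, so a defect for $x$ or $y$ in $H$ would also be a defect in the skeleton. It would have fewer than $N(m)$ edges, and Lemma 4.2 would give a second name of at most $L$ hops. Hence $H$ has no such defect, and $x$ and $y$ have unique names in $H$.

Complete $H$ to a skeleton. Its ground graph contains $x.X\to y.Y$, and no variable outside the pair contains either endpoint. No set separates the pair. ∎

## 8. Model Assumptions and Related Work

*Abstract ground graphs*: The closest earlier work is that of Lee and Honavar (2015). They removed spurious intersection variables and edges and proved that even the revised graph is incomplete. Their counterexample is an independence that the graph misses, whereas ours are dependencies that it misses. Ahsan et al. (2022) state soundness and completeness for skeletons in which every entity has degree greater than one. The skeleton in Section 2 meets that condition.

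*Bridge burning*: MMJ adopt bridge burning for its expressiveness (their Appendix B). Lee and Honavar (2016) instead use *path semantics*, in which $P|_b$ contains the end of every path from $b$ labeled $P$. Under that semantics, the label of the path $p$ in the proof of Theorem 6.2 already reaches $w$. Then $(h+1)^2$ variables per dependency separate a nonadjacent pair on every schema. The exponential growth is thus a cost of bridge burning.

*Separating sets*: Acid and de Campos (1996) and Tian et al. (1998) treat separating sets in a single graph. For relational models, we know of the experiment in Section 7.2 of MMJ and of no earlier worst-case lower bound. Our theorems concern the worst case and do not estimate frequencies in random models.

*Techniques*: Building skeletons along relational paths goes back to the proofs of MMJ. The criterion in Lemma 4.2 borrows the idea of connectivity outside a ball from the layering partitions of Brandstädt et al. (1999).

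*Causal discovery*: When the later variable of a nonadjacent pair has a path with no hops, its listed causes form a separating set. Discovery algorithms such as RCD (Maier, Marazopoulou, Arbour, and Jensen, 2013) test for adjacency with one variable of this form. We make no claim here about the correctness of their output.

## 9. Discussion

Nonadjacent pairs have small separating sets when dependencies are short or the diagram is not branching. On every branching diagram, including the running example of MMJ, one confounder with a long path can require exponentially many conditioning variables. No sound replacement for the abstract ground graph can return fewer.

With three queried variables, no hop threshold suffices in general. In Theorem 7.1, every ancestor of the query belongs to an item within twelve hops of the base item. The ancestors are nearby, but the only names through which some of them can safely be conditioned on are arbitrarily long.

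Two questions remain open. We have not determined the best hop bound in Theorem 7.2. We also do not know whether every separable query has a separating set with a finite description, such as the regular languages used in Theorem 7.1.

## Appendix A. Proofs

**Proof of Lemma 4.1.** Delete the terminal sets of the proper prefixes of $T$. In the remaining graph, take any shortest path $p_0,\dots,p_k$ from $T|_b$ to $x$, so that $k\le\ell$. Extend $T$ by the classes of $p_1,\dots,p_k$.

Layer $|T|+i$ of the extended path lies within distance $i$ of $T|_b$ in the remaining graph. The vertex $p_i$ is at distance exactly $i$, so it lies in no earlier layer. By induction, it lies in layer $|T|+i$. The case $T=[B]$, where $B$ is the class of $b$, gives the first statement. ∎

**Proof of Lemma 4.2.** Suppose that $x$ has no defect but has a name $S\ne P$, with witness $p_0,\dots,p_k$. Neither name is a prefix of the other, so they first differ at some position $j$ with $1\le j\le|P|=\delta(x)$. Let $p_i$ be the last vertex of the witness with $\delta(p_i)<j$. Then $\delta(p_i)=j-1$ and $\delta(p_{i+1})=j$.

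Take a shortest path from $b$ to $p_i$, and append $p_{i+1}$. Each vertex of the result is joined to $x$ by a path that comes no closer to $b$. Since there is no defect, its label is $[P_0,\dots,P_j]$. By Lemma 4.1, $p_i$ lies in layer $j-1$ of $P$, which is also layer $j-1$ of $S$. Hence $i=j-1$. The class of $p_j$ is then both $S_j$ and $P_j$, a contradiction.

Now suppose that a defect with $\ell$ edges ends at $z$. On a shortest path from $b$ to $z$, let $z'$ be the first vertex whose class differs from $P_{\delta(z')}$, and let $T$ be the label up to $z'$. Then $z'\in T|_b$. The walk from $z'$ to $z$ and back along the defect to $x$ stays at distance at least $|T|$ from $b$, so it avoids the earlier layers of $T$. By Lemma 4.1, $x$ has a name that begins with $T$ and has at most $\delta(z)+\ell\le|P|+\ell$ hops. This name is not $P$. ∎

**Proof of Lemma 5.2.** Consider walks from $b$ to $w$ that consist of a witness for a prefix $Q'$ of $Q$, followed by a walk whose hops form a subsequence of the hops of $D$. Such a walk exists by hypothesis. Take a shortest one, $p_0,\dots,p_k$, with label $S$.

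Suppose that some $p_i$ is not in layer $i$ of $S$, and take the least such $i$. Then $i>|Q'|$, and $p_i$ lies in some layer $j<i$. Replace $p_0,\dots,p_i$ by a witness to $p_i$ for $[S_0,\dots,S_j]$. If $j\le|Q'|$, the new initial part is a witness for a prefix of $Q$. Otherwise it begins with a witness for $Q'$. In either case the remaining hops form a subsequence of those of $D$, and the walk is shorter. This contradicts minimality.

The walk is therefore a witness, and $S$ is a name of $w$ in $\mathit{contract}(Q,D)$. ∎

**Proof of Lemma 6.1.** Start with a path labeled $QD$, called the *spine*. Let $b$ be its first vertex, $y$ the end of $Q$, $v_i$ the end of $J_i$, and $w$ its last vertex. For $1\le i\le m$, add a *rib*: a path from $b$ to $v_i$ with new interior vertices and label

$$S_i=QK_0\cdots K_{i-1}.$$

All participations at $b$ and at the $v_i$ have cardinality MANY, and all labels are relational paths. The graph can therefore be completed to a skeleton. We argue before completion.

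A path from $b$ to a spine vertex follows either the spine alone, or one rib and then the spine. Each path from $b$ to $y$ other than the spine has a label that properly extends $Q$. So the spine is a shortest path to $y$, and $Q$ is a name of $y$. No proper extension of $Q$ can then be a name of $y$, so $Q$ is its only name.

Rib $i$ is a shortest path to $v_i$. Indeed, a path along the spine or through an earlier rib has the label $S_i$ with at least one loop inserted. A path through a later rib $j$ has more than $|S_j|\ge|S_i|$ edges. Thus $S_i$ is a name of $v_i$.

There are $m+1$ paths from $b$ to $w$. Route $0$ is the spine, and route $j\ge1$ starts with rib $j$. If $j<m$, route $j$ reaches $v_{j+1}$ with label $S_{j+1}J_{j+1}$. This properly extends a name of $v_{j+1}$, so route $j$ is not a witness. By Lemma 4.1, $w$ has some name. Its only name is therefore the label of route $m$, which is $S$.

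Finally, deleting $b$ leaves a tree. If $B$ does not occur in $D$, this deletion does not affect $D|_y$, and Lemma 4.1, applied from $y$ in the tree, gives $w\in D|_y$. If $|D|\le2|Q|$, every path from $y$ to $w$ through $b$ has at least $2|Q|\ge|D|$ edges. The spine is then a shortest path from $y$ to $w$, and Lemma 4.1 applies again. ∎

**Proof of Lemma 7.1.** Fix a breadth-first search tree rooted at $b$. In this proof, parents and ancestors refer to that tree. Let $\tau(v)$ be the index of the layer of $D$ from $y$ that contains $v$, or $\infty$ if there is none. Put $\phi=\tau+\delta$.

**Construction**: Mark $x$. Process each marked vertex $v$ once, by two rules.

1. Add the tree path from $v$ to $b$ to $H$. Mark each proper ancestor $u$ of $v$ with $\tau(u)\le\tau(v)+1$. If this marks $u$ for the first time and $\phi(u)=\phi(v)$, call $u$ *supported*.
2. Unless $v=y$ or $v$ is supported, choose a neighbor $v'$ with $\tau(v')=\tau(v)-1$. Mark $v'$ and add the edge $vv'$ to $H$.

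A vertex $u$ supported by $v$ is the parent of $v$ and has $\tau(u)=\tau(v)+1$. Hence every marked vertex other than $y$ has a marked neighbor in $H$ whose value of $\tau$ is one smaller. In particular, $y$ is marked. Every vertex of $H$ has its tree path in $H$, so distances from $b$ are preserved. Every non-tree edge of $H$ joins two marked vertices.

**Size**: Neither rule increases $\phi$, so marked vertices satisfy $\tau+\delta\le m$. Follow a chain of first markings from $x$. At most $m$ of its steps use rule 1 and decrease $\phi$. These steps divide the rest of the chain into at most $m+1$ runs.

Rule 2 is never applied to a supported vertex. Each run therefore consists of rule 2 steps, each decreasing $\tau$, followed by rule 1 steps, each decreasing $\delta$. So a run has at most $2m$ steps, and the chain has at most $m+2m(m+1)$ steps. Each marked vertex marks at most $m+1$ others, and its tree path has at most $m+1$ vertices. The size of $H$ is thus bounded by a function $N(m)$.

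**Preservation**: We prove by induction on $i$ that a marked vertex $v$ lies in layer $i$ of $D$ from $y$ in $H$ exactly when $\tau(v)=i$. The case $i=0$ is immediate.

If $\tau(v)=i$, then by induction $v$ has a marked neighbor in layer $i-1$ of $H$ and lies in no earlier layer. So it lies in layer $i$.

Conversely, let $v$ lie in layer $i$ of $H$. By induction, $\tau(v)\ge i$. Take a witness $p_0=y,\dots,p_i=v$ in $H$, and let $p_j$ be its last marked vertex before $v$. By induction, $\tau(p_j)=j$. The vertex $p_{j+1}$ is adjacent to $p_j$ and has class $D_{j+1}$, so $\tau(p_{j+1})\le j+1$. If $j+1=i$, then $\tau(v)=i$, as required.

Otherwise $p_{j+1},\dots,p_{i-1}$ are unmarked, so $p_j,\dots,p_i$ is a path in the tree. If $p_{j+1}$ is the parent of $p_j$, then rule 1 at $p_j$ marks it. If it is a child of $p_j$, the path keeps descending. Then $p_{j+1}$ is a proper ancestor of $v$ with $\tau(p_{j+1})\le\tau(v)$, and rule 1 at $v$ marks it. Both cases contradict the choice of $j$.

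Taking $v=x$ gives $x\in D|_y$ in $H$. ∎
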